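# The Alignment Trilemma Without Convergence Theorems: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the alignment game, a generative model is repeatedly retrained on outputs selected by two Bradley–Terry curators, the *Owner* and the *Public*. The *alignment trilemma* says that this loop cannot be stable, diverse and aligned with both curators. We give a one-page proof based on a single algebraic identity. It needs no concentration inequality, reward gap, convergence rate or classification of limits. It works for all pool sizes of at least two, and it demands stability only from initial distributions of full support. A short supplement treats initial distributions that must have a positive density.

## 1 Introduction

When curated outputs of a model become its next training set, the curator's preferences compound over time. Ferbach et al. (2024) analyzed this effect for one curator who follows the choice rule of Bradley and Terry (1952). *The Alignment Game* (Anonymous), cited below as [AG], places two such curators in sequence. Its main result, Theorem 4, says that value alignment, diversity and independence of the initial distribution are incompatible.

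The argument in [AG] goes through three convergence theorems, one for each alignment regime, supported by eleven lemmas and five propositions. Falahati et al. (2025) state the same limit formulas and an impossibility theorem for a different triple of properties. Sarker et al. (2026, Proposition 4.5) give a short deduction of a related impossibility on finite spaces, but take those formulas as an assumption. We know of no earlier proof that avoids the formulas. This matters because one of them is false for the update rule of [AG] (Remark 3).

Our contribution is a direct proof that never computes a limit from the dynamics. Suppose that a stable, value-aligned limit exists. We show that one of the Owner's maximizers then cannot lose mass once it holds nearly all of it. Starting the loop near that maximizer forces the common limit to be a point mass.

Parts of the argument have precedents. Its first step is the standard observation that the limit of an interior replicator orbit is a Nash equilibrium (Hofbauer and Sigmund, 2003). Our one lemma is in the spirit of the instability of mixed equilibria under strategic complementarity (Echenique and Edlin, 2004). Wei et al. (2026) prove lock-in near a point mass for one curator with evolving preferences. We invoke none of these results, and use only textbook facts about weak convergence.

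## 2 Mathematical Framework

Let $\mathcal P(\mathcal X)$ be the set of Borel probability measures on a metric space $\mathcal X$, with the topology of weak convergence, written $\Rightarrow$. A measure has *full support* if it gives positive mass to every nonempty open set.

**Definition 1 (Optimal Sets).** *The Owner and the Public have rewards $r_O,r_P:\mathcal X\to\mathbb R$. Their sets of maximizers are $A_O$ and $A_P$.*

**Definition 2 (Bradley–Terry Weights; Ferbach et al., 2024).** *With $Y_1,\dots,Y_{K-1}$ drawn independently from $p$, put*

$$H^p_{K,r}(x)=\mathbb E\left[\frac{K e^{r(x)}}{e^{r(x)}+\sum_{j=1}^{K-1}e^{r(Y_j)}}\right].$$

**Assumption 1.** *The space $\mathcal X$ is compact, both rewards are continuous, and the pool sizes satisfy $K,M\ge2$.*

## 3 Problem Definition

Each round reweights the current distribution $p$ twice.

**Owner Stage.** The Owner turns $p$ into $\tilde p=H^p_{K,r_O}\,p$.

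**Public Stage.** The Public turns $\tilde p$ into $H^{\tilde p}_{M,r_P}\,\tilde p$.

The resulting loop, equation (11) of [AG], is

$$p_{t+1}=F_{p_t}\,p_t,\qquad\text{where}\quad F_p=H^p_{K,r_O}\,H^{\tilde p}_{M,r_P}. \tag{1}$$

**Remark 1.** We use two elementary properties of (1).

(a) *We have $F_p>0$ and $\int F_p\,dp=1$.* The members of a pool are exchangeable and their selection probabilities sum to one, so each stage preserves total mass.

(b) *Each $F_p$ is continuous, and $p_k\Rightarrow p$ implies $F_{p_k}\to F_p$ uniformly.* For any continuous $\phi$ on $\mathcal X^{n+1}$, the functions $x\mapsto\int\phi(x,\cdot)\,dp_k^{\otimes n}$ are equicontinuous and converge pointwise to $\int\phi(x,\cdot)\,dp^{\otimes n}$. They therefore converge uniformly. Apply this first to the Owner's weight, which also gives $\tilde p_k\Rightarrow\tilde p$, and then to the Public's weight.

## 4 Theoretical Analysis

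**Theorem 1 (Alignment Trilemma).** *Under Assumption 1, no $p_\infty\in\mathcal P(\mathcal X)$ has all three of the following properties.*

*(i) Value Alignment: $p_\infty(A_O)>0$ and $p_\infty(A_P)>0$.*

*(ii) Diversity: $p_\infty$ is not a point mass.*

*(iii) Stability: $p_t\Rightarrow p_\infty$ for every $p_0$ of full support.*

Each property follows from its namesake in [AG]. Mass on a maximizer is mass on the optimal set, positive Shannon entropy excludes a point mass, and a limit common to all starts is common to those of full support. Theorem 1 therefore contains Theorem 4 of [AG], and it drops the requirement that the pools be large.

**Remark 2 (Unrestricted starts).** If stability is read as ranging over *all* $p_0$, two sentences prove the trilemma. Every point mass is fixed by (1), so a common limit forces $\mathcal X$ to be a single point. Diversity then fails.

That reading is probably not the intended one. In [AG] the case of a unique shared maximizer counts as stable, and Falahati et al. (2025) define independence of the start using full support. Theorem 1 therefore excludes these degenerate starts.

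**Starts with densities.** One may also require the initial distribution to have a density, for instance with respect to Lebesgue measure. Only the last step of the proof changes.

**Theorem 2 (Trilemma for Positive Densities).** *Fix any $\mu\in\mathcal P(\mathcal X)$. Theorem 1 remains true if (iii) instead ranges over the $p_0$ that have a strictly positive density with respect to $\mu$.*

**Remark 3 (The Owner need not prevail).** Theorem 3 of [AG] asserts that mass concentrates on $A_O$ whenever $A_O\cap A_P=\varnothing$. Take $\mathcal X=\{x,y\}$ with $e^{r_O}=(1,\tfrac34)$ and $e^{r_P}=(1,3)$, so that $A_O=\{x\}$ and $A_P=\{y\}$. Let $S$ denote the sum over competitors in Definition 2. At the Owner stage, $\frac{3/4}{3/4+S}\ge\frac34\cdot\frac1{1+S}$. At the Public stage $S\ge1$, so $\frac3{3+S}\ge\frac32\cdot\frac1{1+S}$. Hence $F_p(y)\ge\frac98F_p(x)$ for all $p$ and all $K,M\ge2$, and every start of full support converges to $\delta_y$. The trilemma thus needs a proof that does not use that theorem.

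## 5 Conclusion

The trilemma follows from a comparison of two populations: the supposed limit, and a population concentrated near one of the Owner's maximizers. In the second, the Owner penalizes a rival more heavily, and the Public gives less advantage to a rival that it prefers. So if the maximizer holds its own at the limit, it also keeps any sufficiently large initial share. The comparison uses the fact that the two curators' weights multiply. Averaging them instead can preserve diversity (Falahati et al., 2026).

## References

Anonymous. The alignment game: The inevitable conflict of values for shaping the future of generative models. Manuscript under double-blind review. [AG]

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

F. Echenique and A. Edlin. Mixed equilibria are unstable in games of strategic complements. *Journal of Economic Theory*, 118:61–79, 2004.

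A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. The alignment game: A theory of long-horizon alignment through recursive curation. arXiv:2511.12804, 2025.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. Curated synthetic data doesn't have to collapse: A theoretical study of generative retraining with pluralistic preferences. arXiv:2605.07724, 2026.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

J. Hofbauer and K. Sigmund. Evolutionary game dynamics. *Bulletin of the American Mathematical Society*, 40:479–519, 2003.

A. Sarker, S. Zilberstein, M. Choudhury, M. Nakamura, and S. Mahmud. The impossibility of universal alignment: What must be sacrificed? arXiv:2612.04420, 2026.

X. Wei, T. Xie, D. Zhu, and X. Zhang. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.

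## A Proofs

### A.1 Alignment Trilemma

**Lemma 1 (Comparison).** *Let $\pi\in\mathcal P(\mathcal X)$ satisfy $F_\pi\le1$ and $\pi(A_P)>0$, and let $a\in A_O$ satisfy $F_\pi(a)=1$. Then, for all $p$ in some neighborhood of $\delta_a$,*

$$F_p(x)\le F_p(a)\qquad\text{for every }x\in\mathcal X.$$

*The inequality is strict unless $x$ has the same two rewards as $a$.*

*Proof.* Put $u=e^{r_O-r_O(a)}\le1$ and $v=e^{r_P-r_P(a)}$. We take expectations in the identity

$$\frac{w}{w+S}=\frac1{1+S}\left[1+(w-1)\frac{S}{w+S}\right].$$

For the Owner, use $w=u(x)$ and $S=\sum_{j=1}^{K-1}u(Y_j)$ with $Y_j\sim p$. For the Public, use $w=v(x)$ and $S=\sum_{j=1}^{M-1}v(Z_j)$ with $Z_j\sim\tilde p$. The result is

$$\frac{F_p(x)}{F_p(a)}=\Big[1-\big(1-u(x)\big)\,\alpha_p(x)\Big]\Big[1+\big(v(x)-1\big)\,\beta_p(x)\Big], \tag{2}$$

where $\alpha_p(x)$ and $\beta_p(x)$ are the Owner's and the Public's values of

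$$\mathbb E\left[\frac1{1+S}\cdot\frac S{w+S}\right]\bigg/\;\mathbb E\left[\frac1{1+S}\right].$$

These are weighted averages of $S/(w+S)$, so they lie in $(0,1)$ and both brackets in (2) are positive. This proves the lemma at every $x$ with $v(x)\le1$, for every $p$.

Suppose that $v>1$ somewhere, and hence on all of $A_P$. Since $F_\pi\le1$ and $\int F_\pi\,d\pi=1$, the product (2) for $p=\pi$ equals $1$ at $\pi$-almost every point. At such a point,

$$\text{either}\quad u=v=1\quad\text{or}\quad u<1<v.$$

The second alternative has positive probability because $\pi(A_P)>0$. The same holds under $\tilde\pi$, which has the same null sets as $\pi$.

So for $p=\pi$, the Owner's sum $S$ is at most $K-1$ and the Public's is at least $M-1$, each strictly with positive probability. For $p=\delta_a$, the sums equal $K-1$ and $M-1$. As $S/(w+S)$ is strictly increasing in $S$, we obtain

$$\alpha_p>\alpha_\pi\quad\text{and}\quad\beta_p<\beta_\pi\qquad\text{on }\mathcal X \tag{3}$$

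for $p=\delta_a$. By the argument of Remark 1(b), $\alpha_p(x)$ and $\beta_p(x)$ are jointly continuous in $(p,x)$. Since $\mathcal X$ is compact, (3) holds for all $p$ in a neighborhood of $\delta_a$. For such $p$ and any $x$ with $v(x)>1$, (2) and (3) give

$$\frac{F_p(x)}{F_p(a)}<\frac{F_\pi(x)}{F_\pi(a)}\le1.\qquad\square$$

*Proof of Theorem 1.* Suppose that $\pi=p_\infty$ satisfies (i) and (iii). Run the loop from any $\mu$ of full support; one exists because $\mathcal X$ is separable. If $F_\pi>1$ somewhere, Remark 1(b) gives an open ball and a constant $c>1$ such that $F_{p_t}\ge c$ on the ball for all large $t$. The mass of the ball is always positive, so it would grow without bound. Hence $F_\pi\le1$, and by Remark 1(a) equality holds $\pi$-almost everywhere. Since $\pi(A_O)>0$, some $a\in A_O$ has $F_\pi(a)=1$.

For small $\varepsilon>0$, every $p$ with $p(\{a\})\ge1-\varepsilon$ lies in the neighborhood given by Lemma 1, and so satisfies

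$$F_p(a)\ge\int F_p\,dp=1.$$

Now run the loop from $p_0=(1-\varepsilon)\delta_a+\varepsilon\mu$, which has full support. By induction, $p_t(\{a\})\ge1-\varepsilon$ for all $t$. Since $p_t\Rightarrow\pi$ and $\{a\}$ is closed, $\pi(\{a\})\ge1-\varepsilon$. Letting $\varepsilon\to0$ gives $\pi=\delta_a$, so (ii) fails. $\square$

### A.2 Positive Densities

This subsection is not needed for Theorem 1. It replaces $\delta_a$ in the last step by a measure with a density.

*Proof of Theorem 2.* Suppose that $\pi=p_\infty$ satisfies (i) and the modified (iii). All iterates, and hence $\pi$, are carried by the support of $\mu$. By (i), this compact set meets both optimal sets. We may therefore restrict to it and assume that $\mu$ has full support.

The first paragraph of the proof of Theorem 1 uses only the start $\mu$, so it again gives a point $a$ to which Lemma 1 applies. Let $L$ be the closed set of points with the same two rewards as $a$. Any point of $L$ can serve as $a$. If $\mu(L)>0$, choose $a$ in the support of $\mu|_L$.

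Let $B$ be the closed ball of radius $\varepsilon$ about $a$. The set $N=\{p:p(B)\ge1-\varepsilon\}$ is compact, and for small $\varepsilon$ it lies in the neighborhood given by Lemma 1. Define

$$V_x=\{y\in B:\ F_p(y)\ge F_p(x)\text{ for all }p\in N\}.$$

If $x\notin L$, then $V_x$ is a neighborhood of $a$, by the strict inequality in Lemma 1 and the compactness of $N$. If $x\in L$, then $V_x\supseteq L\cap B$. Thus $\mu(V_x)>0$ for $\mu$-almost every $x$. The set $\{(x,y):y\in V_x\}$ is closed, so we can define probability measures

$$\nu=\int\mu(\,\cdot\mid V_x)\,\mu(dx),\qquad p_0=(1-\varepsilon)\nu+\varepsilon\mu.$$

Then $\nu(B)=1$, so $p_0\in N$. Also $\nu\ll\mu$, so $p_0$ has a density of at least $\varepsilon$ with respect to $\mu$.

Suppose that $p_0,\dots,p_{t-1}\in N$, and put $W=\prod_{k<t}F_{p_k}$, so that $p_t=Wp_0$. We have $W(y)\ge W(x)$ for $y\in V_x$, and therefore $\int W\,d\nu\ge\int W\,d\mu$. Since $\int W\,dp_0=1$, it follows that $\int W\,d\nu\ge1$. Hence

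$$p_t(B)\ge(1-\varepsilon)\int W\,d\nu\ge1-\varepsilon.$$

By induction every $p_t$ lies in the closed set $N$, and so does $\pi$. Letting $\varepsilon\to0$ gives $\pi=\delta_a$, so (ii) fails. $\square$
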